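\documentclass[11pt,a4paper]{article}
\usepackage[a4paper, total={5.8in, 9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,vlined]{algorithm2e}
\usepackage{xspace}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{claim}{Claim}

\newcommand{\cc}{\textsc{Correlation Clustering}\xspace}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\SA}{\mathsf{SA}}

\begin{document}
\title{Correlation Clustering with Sherali-Adams:\\ The Optimal Gap in $O(1/\eps)$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cc, every pair of vertices is labeled $+$ or $-$, and we seek a partition that disagrees with as few labels as possible. Cohen-Addad, Lee, and Newman~\cite{CLN22} proved that $O(1/\eps^2)$ rounds of the Sherali-Adams hierarchy have integrality gap at most $1.994+\eps$. Later algorithms obtained better ratios from other relaxations, and the gap of the hierarchy itself remained undetermined.

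We show that $O(1/\eps)$ rounds have integrality gap at most $4/3+\eps$, and that no fixed number of rounds has gap below $4/3$. The main step converts any $r$-round solution into a solution of the \emph{cluster LP}, without preclustering. The conversion loses an $O(1/r)$ fraction of the cost of the $+$edges, which is optimal, and an arbitrarily small constant fraction of the cost of the $-$edges. The second loss is absorbed by the slack in a recent rounding theorem of Azizeddin and Kipouridis.
\end{abstract}

\section{Introduction}

\cc, introduced by Bansal, Blum, and Chawla~\cite{BBC04}, models clustering from pairwise judgments of similarity. The input is a complete graph whose edges are labeled $+$ or $-$. A partition of the vertices pays one unit for each $+$edge that it cuts and for each $-$edge that it leaves uncut. We write $\opt$ for the minimum cost.

The problem is APX-hard~\cite{CGW05}. Rounding the standard LP gave the ratios $4$~\cite{CGW05}, $2.5$~\cite{ACN08} and $2.06$~\cite{CMSY15}, and that LP has integrality gap at least $2$~\cite{CGW05}. Cohen-Addad, Lee, and Newman~\cite{CLN22} were the first to go below $2$. They rounded $O(1/\eps^2)$ rounds of the Sherali-Adams hierarchy within a factor $1.994+\eps$, in time $n^{O(1/\eps^2)}$.

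The ratio then dropped to $1.73+\eps$~\cite{CLLN23}. The exponential-size \emph{cluster LP} brought it to $1.485+\eps$~\cite{CCLLNV24} and to $1.3865+\eps$~\cite{GS26}. Most recently, Azizeddin and Kipouridis~\cite{AK26} proved that the cluster LP has integrality gap exactly $4/3$, and reached the ratio $4/3-10^{-63}$ by adding a semidefinite program.

These results do not bound the gap of the Sherali-Adams relaxation. The programs solved in~\cite{CLLN23,CCLLNV24} are written after a \emph{preclustering} step, which inspects the labels and decides many pairs in advance, and~\cite{GS26} solves the cluster LP through its dual. A Sherali-Adams solution obeys no such decisions, and it has no variable for a cluster with more than $r$ vertices. As far as we know, $1.994+\eps$ has remained the best bound on its gap at any constant level. We determine the limit of the gap, and we reach it with quadratically fewer rounds. Let $\SA_r$ denote the value of the $r$-round relaxation of~\cite{CLN22}.

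\begin{theorem}\label{thm:main}
For every $\eps>0$ there is $r=O(1/\eps)$ such that the $r$-round Sherali-Adams relaxation of \cc has integrality gap at most $4/3+\eps$. A clustering of expected cost at most $(4/3+\eps)\SA_r$ can be found in time $n^{O(1/\eps)}$. Conversely, for every fixed $r$ the integrality gap is at least $4/3$.
\end{theorem}

The new content of the theorem is the bound on the hierarchy. It does not lower the best polynomial-time ratio, which is that of~\cite{AK26}; by its last sentence, no guarantee relative to $\SA_r$ could. The upper bound uses the rounding theorem of~\cite{AK26}, whose proof is computer-assisted, as a black box. Our own work lies in the next theorem, which is independent of~\cite{AK26}. For a solution of either relaxation, let $L^+$ and $L^-$ be the contributions of the $+$edges and of the $-$edges to its cost.

\begin{theorem}\label{thm:transfer}
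For every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. If $r\ge C_\eta$ and $y$ is feasible for $r$ rounds of Sherali-Adams, then the cluster LP has a feasible solution $z$ with
\begin{align*}
L^+(z)&\le L^+(y)+\eta L^-(y)+\frac{C_\eta}{r}L^+(y),\\
L^-(z)&\le L^-(y)+\eta L^-(y)+\frac{C_\eta}{r}L^+(y).
\end{align*}
\end{theorem}

In particular, $\SA_r$ is at least $1-o_r(1)$ times the value of the cluster LP, uniformly over all instances. The rate $1/r$ in Theorem~\ref{thm:transfer} cannot be improved (Remark~\ref{rem:rate}). The constant $C_\eta$ is very large, and we have not tried to reduce it. The proof has two ingredients.

\begin{itemize}
\item Sampling the cluster of a pivot, as in~\cite{CLN22}, counts each cluster once for every member. The cluster LP must count it once in total. We let random points arrive on the vertices over time and follow the components that they form inside clusters. A component becomes a \emph{seed} just before it grows past a constant size or becomes too expensive to explore. This rule is local, and it adapts to the size of the cluster. It goes wrong mainly when a cluster is poorly connected, and then the sample displays many uncut $-$edges that pay for the error (Section~\ref{sec:seeds}).

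\item We grow each seed into a set by correlated rounding~\cite{BRS11,GS11,RT12}. The usual error of this method is $O(1/\sqrt r)$ per pair. We need to control only the total number of pairs in the set and, up to a factor close to $1$, its number of $-$edges. Both can be controlled with error $O(1/r)$. The error is also proportional to the cost of the $+$edges cut around the seed, so nearly perfect clusters need no separate treatment (Section~\ref{sec:corr}).
\end{itemize}

\subsection{Further Related Work}

The closest result to Theorem~\ref{thm:transfer} is due to Cao et al.~\cite{CCLLNV24}, building on~\cite{CLLN23}. They obtain a cluster LP solution by correlated rounding of a \emph{bounded sub-cluster LP}. That program is defined on a preclustered instance, has variables indexed by cluster sizes, and uses $\Theta(1/\eps^{12})$ rounds. Garc\'ia-Soriano and Schohn~\cite{GS26} avoid preclustering by a different localization argument, applied to dual separation. Our seeds borrow two ideas from randomized graph algorithms: the truncated exploration of components~\cite{CRT05}, and the principle that a random sample leaves few edges between its components~\cite{KKT95}.

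Our lower bound uses line graphs, as does the $4/3$ gap for the cluster LP in~\cite{CCLLNV24}. Those authors suggested that it should extend to Sherali-Adams through the known lower bounds for \textsc{Max-Cut}~\cite{FK07,CMM09}. Section~\ref{sec:lower} follows their suggestion.

\section{Preliminaries}

An instance is a partition $\binom V2=E^+\cup E^-$, and $n=|V|$. The set $N[u]$ consists of $u$ and its $+$neighbors. For a partition $\calP$ of $V$, let $Y_{uv}=Y_{uv}(\calP)$ indicate that $u$ and $v$ are in one cluster; thus $Y_{uu}=1$.

\subsection{The two relaxations}

A solution $y$ to $r$ rounds of Sherali-Adams gives, for each $U\subseteq V$ with $|U|\le r$, a distribution on the partitions of $U$. These distributions must agree under restriction. Let $y_{uv}$ be the probability that $u$ and $v$ are together. The objective is $L^+(y)+L^-(y)$, where
\[
L^+(y)=\sum_{uv\in E^+}(1-y_{uv}),\qquad L^-(y)=\sum_{uv\in E^-}y_{uv}.
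\]
A solution $z$ of the cluster LP assigns weights $z_S\ge0$ to the nonempty sets $S\subseteq V$ so that $\sum_{S\ni u}z_S=1$ for each $u$. Its costs $L^\pm(z)$ are given by the same formulas, with $\sum_{S\supseteq\{u,v\}}z_S$ in place of $y_{uv}$.

\begin{theorem}[{\cite[Theorem 4.1]{AK26}}]\label{thm:AK}
Given an explicit solution $z$ of the cluster LP, one can compute in expected polynomial time a clustering of expected cost at most
\[
\tfrac43L^+(z)+\left(\tfrac43-10^{-4}\right)L^-(z).
\]
\end{theorem}

The statement in~\cite{AK26} has a further nonnegative saving on the $+$edges, which we have dropped.

\subsection{Local reasoning}\label{sec:local}

The solution $y$ defines a linear functional $\pE$ on functions of $\calP$, as follows. The functions $\zeta_{\mathcal Q}(\calP)=\I[\mathcal Q\text{ refines }\calP]$ form a basis. If the non-singleton blocks of $\mathcal Q$ contain at most $r$ vertices, let $\pE\zeta_{\mathcal Q}$ be the probability given by $y$, and otherwise let it be $0$. A function of the partition induced on $U$ is a combination of those $\zeta_{\mathcal Q}$ whose non-singleton blocks lie in $U$. Hence $\pE$ agrees with every local distribution of $y$.

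Write $F\preceq G$ if $G-F$ lies in the cone generated by the indicators of the events ``$\calP$ induces a given partition on a given set of at most $r$ vertices.'' Then $\pE F\le\pE G$. The cone is finitely generated, so it is closed, and $\preceq$ is preserved by convergent sums and integrals.

We use a constant $\gamma$ and a parameter $k=\Theta_\gamma(r)$. A function of $\calP$ is \emph{local} if it can be computed by a procedure that adaptively selects $O_\gamma(k)$ vertices and sees the partition induced on them. We choose $r/k$ large enough that every procedure below selects at most $r$ vertices. By summing over the leaves of the decision tree, any pointwise inequality between local functions holds with $\preceq$. Also, $\pE$ induces a true probability distribution on the outcomes of a local procedure.

A long sum $\sum_iF_i$ of local indicators need not be local. Suppose, however, that a local procedure outputs a list $I=I(\calP)$ of indices. Then
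\begin{equation}\label{eq:list}
\sum_{i\in I}F_i\preceq\sum_iF_i\qquad\text{and}\qquad\sum_{i\in I}F_i\preceq|I|.
\end{equation}
Indeed, each difference is a sum of terms $\I[\text{leaf}]F_i$ or $\I[\text{leaf}](1-F_i)$. So we may bound a sum from below by exhibiting some of its nonzero terms locally, and from above by locally confining all of them to a short list. Such bounds remain valid after multiplication by a nonnegative local function.

\section{Algorithm}

Fix $\eta$ and $y$, and abbreviate $L^\pm=L^\pm(y)$. Put
\[
\gamma=\lceil50/\eta\rceil,\qquad g=\gamma^2,\qquad j=\gamma^3.
\]
Since $r\ge C_\eta$, we may assume $k\ge6j$.

\subsection{Seeds}

Let \emph{points} arrive on each vertex according to independent Poisson processes of rate $1$. Call the resulting configuration $\Pi$. Let $\Pi_t$ be the set of points that arrive by time $t$, and $\Pi_{<t}$ the set of those that arrive strictly earlier. A point inherits the cluster and the neighborhood of its vertex.

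Fix a partition $\calP$. Two points, or a point and a vertex, are \emph{linked} if their vertices $u,v$ satisfy $v\in N[u]$ and $Y_{uv}=1$. Links define a graph on every set of points. A vertex $u$, and any point on it, is \emph{saturated} in a set of points if at least $k$ points of the set lie on $N[u]$. A component is \emph{closed} if it has more than $j$ points or contains a saturated point. Otherwise it is \emph{open}. Adding points never reopens a component.

A \emph{seed} is a pair $s=(\Gamma,t)$ such that $\Gamma$ is an open component of $\Pi_{<t}$ and lies in a closed component of $\Pi_t$. We call $t$ its \emph{closing time}. Distinct seeds have disjoint point sets. The seed containing a given point can be found locally, because an open component has at most $j$ points and fewer than $k$ points lie on the neighborhood of each.

Now fix $\Pi$ and let $\calP$ vary. For each candidate pair $s=(\Gamma,t)$, let $A_s$ indicate that $s$ is a seed, and set
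\[
B_s=\{u\in V:\text{at least $g$ points of $\Gamma$ lie on }N[u]\}.
\]
This set does not depend on $\calP$. For $u\in B_s$, let $X^s_u$ indicate that $u$ is in the cluster of the earliest point of $\Gamma$. For $u\notin B_s$, let $X^s_u=0$. Since a vertex can belong to several seeds in this way, we also define the \emph{overlap} indicator
\[
O^s_u=X^s_u\cdot\I\big[\text{$u$ is saturated in $\Pi_{<t}$, or is linked to at least $g$ points of $\Pi_{<t}\setminus\Gamma$}\big].
\]
All these functions are local. We omit the superscript $s$ when it is clear.

\begin{claim}\label{clm:unique}
For all $u,v\in V$, we have $\sum_sA_s(X^s_u-O^s_u)X^s_v\preceq Y_{uv}$. In particular, $\sum_sA_s(X^s_u-O^s_u)\preceq1$.
\end{claim}

\begin{proof}
If $X_u=1$ for two seeds, then $O_u=1$ for one whose closing time is largest. So at most one seed has $X_u-O_u=1$, and the inequality holds pointwise. For such a seed, $u$ is unsaturated in $\Pi_{<t}$, and $\Gamma$ contains one of the first $g$ points linked to $u$. These points are among the first $k$ on $N[u]$. Hence the seed can be found locally, and the sum is local. The second statement is the case $v=u$.
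\end{proof}

\subsection{Rounding Algorithm}

For a candidate $s$, define the following sums over ordered pairs of vertices of $B_s$. The last two include the pairs with $u=v$.
\[
M_s^\pm=\sum_{(u,v):\,uv\in E^\pm}X_uX_v,\qquad
\Omega_s=\sum_{(u,v)}O_uX_v,\qquad
\Delta_s=\sum_{(u,v)}X_u(1-X_v).
\]
If $\pE A_s>0$, write $\pE_sF=\pE[A_sF]/\pE A_s$. If $\pE A_s=0$, then $\pE[A_sF]=0$ for every local $F$, and $s$ can be ignored. The next lemma is proved in Section~\ref{sec:corr}.

\begin{lemma}\label{lem:corr}
If $\pE A_s>0$, there is a random vector $\pi\in[0,1]^{B_s}$ with $\E\pi_u=\pE_s[X_u-O_u]$ for all $u\in B_s$, such that
\begin{align*}
\sum_{(u,v):\,uv\in E^-}\E[\pi_u\pi_v]&\le\pE_s\Big[M_s^-+\frac1\gamma M_s^-+\frac{33\gamma}{k}\Delta_s\Big],\\
\sum_{(u,v):\,uv\in E^+}\E[\pi_u\pi_v]&\ge\pE_s\Big[M_s^+-\frac1\gamma M_s^--4\Omega_s-\frac{33\gamma}{k}\Delta_s\Big].
\end{align*}
\end{lemma}

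\begin{algorithm}[h]
\caption{Rounding an $r$-round solution $y$.}\label{alg}
Sample $\Pi$ and set $z\gets0$\;
\ForEach{candidate $s$ with $\pE A_s>0$}{
Let $T_s$ be the random set obtained by drawing $\pi$ from Lemma~\ref{lem:corr} and then keeping each $u\in B_s$ independently with probability $\pi_u$\;
Add $\pE A_s\cdot\Pr[T_s=S]$ to $z_S$ for every nonempty $S$\;
}
Increase each $z_{\{u\}}$ until $\sum_{S\ni u}z_S=1$\;\label{line:fill}
Round $z$ using Theorem~\ref{thm:AK}\;
\end{algorithm}

By Claim~\ref{clm:unique}, every vertex has total weight at most $1$ before Line~\ref{line:fill} of Algorithm~\ref{alg}. Thus $z$ is feasible for every outcome of $\Pi$.

\section{Analysis}

\subsection{Setup}

Define the total $M^+=\E_\Pi\sum_s\pE[A_sM_s^+]$, and define $M^-$, $\Omega$ and $\Delta$ in the same way. We need three estimates, all proved in Section~\ref{sec:seeds}. They say that the rounding error is proportional to the cost, that overlaps are rare, and that the seeds retain nearly all uncut $+$edges.

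\begin{lemma}\label{lem:delta}
$\Delta\le8jL^+$.
\end{lemma}

\begin{lemma}\label{lem:omega}
$\Omega\le16L^-/\gamma+O_\gamma(L^+/k)$.
\end{lemma}

\begin{lemma}\label{lem:loss}
$\sum_{uv\in E^+}y_{uv}\le M^+/2+14L^-/\gamma+O_\gamma(L^+/k)$.
\end{lemma}

\subsection{Finishing Off}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Write $X_uX_v=(X_u-O_u)X_v+O_uX_v$. Claim~\ref{clm:unique} and Lemma~\ref{lem:omega} give
\[
M^-/2\le L^-+\Omega/2\le(1+8/\gamma)L^-+O_\gamma(L^+/k).
\]
Multiply the bounds of Lemma~\ref{lem:corr} by $\pE A_s/2$, sum over $s$, and average over $\Pi$. Using the three estimates and $\gamma\ge50$, we get
\begin{align*}
\E L^-(z)&\le(1+1/\gamma)M^-/2+O_\gamma(L^+/k)\le(1+10/\gamma)L^-+O_\gamma(L^+/k),\\
\E L^+(z)&\le|E^+|-M^+/2+M^-/(2\gamma)+2\Omega+O_\gamma(L^+/k)\\
&\le L^++(14+2+32)L^-/\gamma+O_\gamma(L^+/k).
\end{align*}
Since $48/\gamma\le\eta$ and $k=\Theta_\gamma(r)$, the solution $\E z$ is as required.
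\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
Take $\eta=10^{-5}$. By Theorems~\ref{thm:transfer} and~\ref{thm:AK}, the expected cost of the clustering is at most
\[
\Big(\frac43+\frac{8C_\eta}{3r}\Big)L^++\Big(\frac43-10^{-4}+\frac83\cdot10^{-5}\Big)L^-
\le\Big(\frac43+\frac{8C_\eta}{3r}\Big)(L^++L^-).
\]
Here $C_\eta$ is an absolute constant, so $r=O(1/\eps)$ suffices.
\end{proof}

The running time is treated in Section~\ref{sec:time} and the lower bound in Section~\ref{sec:lower}.

\section{Bounds for the Seeds}\label{sec:seeds}

In this section $\E$ denotes expectation over $\Pi$ with $\calP$ fixed. All identities are thus identities between functions of $\calP$, and all inequalities between such functions are proved with $\preceq$. We apply $\pE$ only at the end of each proof. For a seed we write $|X|=\sum_vX_v$.

\subsection{Inserting and Deleting Points}

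Let $\Pi+u$ be $\Pi$ with an extra point on the vertex $u$ at time $0$. We call this point $u$ as well. We never insert more than two points, so an inserted point starts in an open component and belongs to exactly one seed.

We use two forms of the multivariate Mecke formula~\cite[Theorem~4.4]{LP17}. Sums over $a_1,\dots,a_m$ range over distinct points, sums over $v_1,\dots,v_m$ over arbitrary vertices, and sums over $t$ over positive arrival times. Suppose $F\ge0$ is unchanged when the arrival times of $a_1,\dots,a_m$ vary within $[0,t)$. Then
\begin{equation}\label{eq:ins}
\E\sum_t\sum_{a_1,\dots,a_m\in\Pi_{<t}}F(\Pi,t,\vec a)
=\sum_{v_1,\dots,v_m}\E\sum_tt^mF(\Pi+v_1+\dots+v_m,t,\vec v).
\end{equation}
For any $F\ge0$ and any time $\tau=\tau(\Pi)$, writing $\Pi'=\Pi-a_1-\dots-a_m$,
\begin{equation}\label{eq:del}
\E\Big[\tau^m\sum_{v_1,\dots,v_m}F(\Pi,\vec v)\Big]
=\E\sum_{a_1,\dots,a_m\in\Pi}\I[\text{all $a_i$ arrive before }\tau(\Pi')]\,F(\Pi',\vec a).
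\end{equation}
The same formula shows that an expected sum over pairs of points is unchanged if the arrival times of the two points are exchanged.

\begin{claim}\label{clm:list}
Let $\Lambda$ be a configuration and let $w$ be a point inserted at time $0$. Call a point $a$ \emph{relevant} if, for the seed $(\Gamma',t')$ of $w$ in $\Lambda-a$, the point $a$ arrives before $t'$ and is linked to a point of $\Gamma'$. A local procedure finds a list of at most $4j$ points that contains all relevant points.
\end{claim}

\begin{proof}
Let $(\Gamma,t)$ be the seed of $w$ in $\Lambda$. Exploring $\Lambda_t$ from $w$ gives a connected set $W\ni w$ that either has $j+1$ points, or has at most $j$ points and contains a saturated point $h$. In the second case, add to $W$ the points linked to $h$ among the first $k$ points on $N[h]$, stopping after $j+1$ of them.

Let $a\notin W$ be relevant. It lies in the cluster of $w$. The component of $w$ in $(\Lambda-a)_t$ is closed: either $|W|>j$, or $a$ is not among the first $k$ points on $N[h]$ and $h$ remains saturated. So $t'\le t$, and monotonicity gives $t'=t$ and $\Gamma'\subseteq\Gamma$. It follows that $a\in\Gamma$. The list is $W\cup\Gamma$.
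\end{proof}

By~\eqref{eq:del}, Claim~\ref{clm:list} and~\eqref{eq:list}, the seed $(\Gamma,t)$ of $w$ in $\Pi+w$ satisfies
\begin{equation}\label{eq:size}
\E[t\,|X|]\preceq4j.
\end{equation}

Let $\theta(u)$ be the number of points linked to the vertex $u$ among the first $k$ points on $N[u]$. Deleting a point in the cluster of $u$ lowers $\theta(u)$ by $0$ or $1$. Call $u$, and any point on it, \emph{thin} if $\theta(u)\le2j$. Errors caused by thin vertices will be charged to
\[
\Phi=\sum_u\sum_{v\in N[u]}Y_{uv}\Pr_\Pi[\theta(u)\le3j].
\]

\begin{claim}\label{clm:thin}
$\pE\Phi\le16jL^+/k$.
\end{claim}

\begin{proof}
The first $k+1$ points on $N[u]$ lie on independent uniform vertices of $N[u]$. Let $I$ of them be linked to $u$. By symmetry among these points, and since $k\ge6j$,
\begin{align*}
\sum_{v\in N[u]}Y_{uv}\Pr[\theta(u)\le3j]
&=\frac{|N[u]|}{k+1}\,\E\big[I\cdot\I[I\le3j+1]\big]\\
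&\preceq\frac{8j}{k}\cdot\frac{|N[u]|}{k+1}\,\E[k+1-I]
=\frac{8j}{k}\sum_{v\in N[u]}(1-Y_{uv}).
\end{align*}
Sum over $u$ and apply $\pE$.
\end{proof}

\subsection{The Rounding Error}

\begin{proof}[Proof of Lemma~\ref{lem:delta}]
For a seed, each $v\in B_s$ with $X_v=0$ is a $+$neighbor of some $a\in\Gamma$ and is separated from it. Hence
\[
A_s\Delta_s\preceq A_s\,|X|\sum_{a\in\Gamma}\sum_{v\in N[a]}(1-Y_{av}).
\]
Sum over $s$ and apply~\eqref{eq:ins} to $a$. The result is $\sum_w\sum_{v\in N[w]}(1-Y_{wv})\E[t|X|]$, where $t$ and $X$ refer to the seed of $w$ in $\Pi+w$. By~\eqref{eq:size}, its image under $\pE$ is at most $4j\cdot2L^+$.
\end{proof}

\subsection{Overlaps}

\begin{proof}[Proof of Lemma~\ref{lem:omega}]
We split the terms $A_sO_uX_v$ according to whether $u$ is thin.

\paragraph{The vertex $u$ is not thin.}
Then $O_u=1$ implies that $u$ is linked to at least $g$ points of $\Pi_{<t}\setminus\Gamma$. If $u$ is saturated, this follows from $\theta(u)>2j$ and $|\Gamma|\le j$. We can therefore exhibit, locally, $g^2$ pairs $(a,a')\in\Gamma\times(\Pi_{<t}\setminus\Gamma)$ with both points linked to $u$. Such points are in one cluster and in different components, so their vertices form a $-$edge.

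Apply~\eqref{eq:ins} to $(a,a')$. The terms under consideration are bounded by
\[
\frac1{g^2}\sum_{(w,w'):\,ww'\in E^-}\E\Big[t^2\sum_{u,v}\I[\text{$u$ is linked to $w$ and $w'$}]\cdot\I[w'\notin\Gamma]\cdot X_v\Big],
\]
where $(\Gamma,t)$ is the seed of $w$ in $\Pi+w+w'$. By~\eqref{eq:del}, the expectation counts pairs $(b,c)$ of points that play the roles of $(u,v)$, with the seed computed after deleting $b$ and $c$.

Since $w'\notin\Gamma$, no point other than $b$ and $c$ that arrives before $t$ is linked to both $w$ and $w'$. So $b$ is one of the first two points linked to both. It is also among the first $k+1$ points on $N[w]$, because $\Gamma$ is open. This leaves two locally computable choices for $b$, and none if $Y_{ww'}=0$. Given $b$, Claim~\ref{clm:list} for $\Pi+w+w'-b$ leaves $4j$ choices for $c$. The expectation is thus $\preceq8jY_{ww'}$. These terms contribute at most $16jL^-/g^2=16L^-/\gamma$.

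\paragraph{The vertex $u$ is thin.}
Some $a\in\Gamma$ is linked to $u$, and $u$ remains thin in $\Pi-a$. Apply~\eqref{eq:ins} to $a$. These terms are bounded by
\[
\sum_u\sum_{w\in N[u]}Y_{uw}\,\E\big[\I[\text{$u$ is thin in $\Pi$}]\cdot t\,|X|\big],
\]
where $t$ and $X$ refer to the seed of $w$ in $\Pi+w$. Now use~\eqref{eq:del} and Claim~\ref{clm:list}. If $u$ is thin after the deletion of one point of its cluster, then $\theta(u)\le3j$ before the deletion. So the sum is $\preceq4j\Phi$, and Claim~\ref{clm:thin} completes the proof.
\end{proof}

\subsection{Lost $+$Edges}

Let $(U,t)$ be a seed. Call a linked pair $\{a,b\}\subseteq U$ \emph{loose} if no component of $U-a-b$ contains both $g$ points linked to $a$ and $g$ points linked to $b$. (The two sets of $g$ points may intersect.) Let $\ell(U,t)$ be the number of loose pairs.

Take $uv\in E^+$ with $Y_{uv}=1$, and let $(U,t)$ be the seed of $u$ and $v$ in $\Pi+u+v$. Each component of $U-u-v$ is an open component of $\Pi_{<t}$, so it is contained in a seed of $\Pi$. If $\{u,v\}$ is not loose, we therefore find, locally, a seed of $\Pi$ with $X_u=X_v=1$. Summing over $uv$ and using~\eqref{eq:ins},
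\begin{equation}\label{eq:loose}
\sum_{uv\in E^+}Y_{uv}\preceq\frac12\,\E\sum_sA_sM_s^++\E\sum_{\text{seeds }(U,t)}t^{-2}\ell(U,t).
\end{equation}

We charge loose pairs to uncut $-$edges. Let $\kappa(U,t)$ count the pairs $(a,c)\in U\times\Pi_{<t}$ whose vertices form a $-$edge inside a cluster. An inserted point lies in exactly one seed, so~\eqref{eq:ins} gives
\begin{equation}\label{eq:credit}
\E\sum_{\text{seeds }(U,t)}t^{-2}\kappa(U,t)=2\sum_{uv\in E^-}Y_{uv}.
\end{equation}

The charging fails for one type of seed. Call a point $a$ \emph{expandable} at time $t$ if at most $k$ points of $\Pi_t$ lie on $N[a]$. Let $R_t(c)$ be the smallest set that contains $c$ and contains every point of $\Pi_t$ linked to one of its expandable members. All points of a seed $(U,t)$ are expandable at time $t$, so they have a common set $R=R_t(\cdot)$. Call the seed \emph{blocked} if $|U|\ge2$, $|R|\le j$, and $R$ contains a thin point. This is a local property.

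\begin{claim}\label{clm:loose}
On the event that $(U,t)$ is a seed and is not blocked, $\ell(U,t)\preceq(7/\gamma)\,\kappa(U,t)$.
\end{claim}

\begin{proof}
We may assume $|U|\ge2$. First we find, locally, $j+1$ points of $\Pi_t$ in the cluster of $U$. If $|R|>j$, we take them from $R$. Otherwise $R$ contains a saturated point, since if not it would be an open component of $\Pi_t$. That point is not thin, and its neighborhood supplies the required points.

Call $a\in U$ \emph{low} if it is linked to at most $3g$ other points of $U$. Among the $j+1$ points just found, discard $a$, the at most $3g$ points of $\Pi_{<t}$ linked to it, and the point arriving at time $t$. At least $j-3g-1\ge j/2$ points $c$ remain, and each pair $(a,c)$ is counted in $\kappa$. So there are at most $2\kappa/j$ low points, and they lie in at most $6g\kappa/j=6\kappa/\gamma$ loose pairs.

Now let $\{a,b\}$ be a loose pair with no low point. Each of $a,b$ has at least $3g$ neighbors in $U-a-b$. Among these neighbors there are two sets of at least $g$ points such that no component of $U-a-b$ meets both:
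\begin{itemize}
\item If some component contains $g$ neighbors of $a$, take those, and take the neighbors of $b$ outside that component.
\item Otherwise, collect components until they contain at least $g$ neighbors of $a$. They contain fewer than $2g$, and the other neighbors of $a$ form the second set.
\end{itemize}
Thus $\{a,b\}$ separates at least $g^2$ unlinked pairs that are at distance at most $3$ in $U$. Fix a shortest path for each such pair. A separating set must contain one of its at most two inner points, so the pair is separated by at most $2j$ sets $\{a,b\}$. There are at most $\kappa/2$ unlinked pairs in $U$. Hence at most $j\kappa/g^2=\kappa/\gamma$ loose pairs have no low point.

Every term of $\kappa$ used above was exhibited locally, so the bound holds with $\preceq$.
\end{proof}

\begin{claim}\label{clm:blocked}
$\E\sum_{\text{blocked seeds }(U,t)}t^{-2}\preceq4j^j\,\Phi$.
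\end{claim}

\begin{proof}
Say that points $h,c,a\in\Pi_t$ are \emph{tight at $t$} if $h$ and $c$ are distinct and linked, $h,a\in R_t(c)$, $|R_t(c)|\le j$, and the vertex of $h$ is thin in $\Pi\setminus\{h,c,a\}$. This property is unchanged when the arrival times of the three points vary within $[0,t]$.

Given a blocked seed, choose a thin $h\in R$. If $h\in U$, let $c$ be a neighbor of $h$ in $U$. Otherwise let $c$ be the expandable point through which $h$ entered $R$. In both cases $R_t(c)=R$, so $(h,c,a)$ is tight at $t$ for every $a\in U$. There are two cases.
\begin{itemize}
\item Both $h$ and $c$ arrive before $t$. Choose any $a\in U$. Then $t$ is the closing time of the seed of $a$.
\item One of $h,c$ arrives at time $t$, and so is not in $U$. Since $|U|\ge2$, we can choose $a\in U\setminus\{h,c\}$. Exchange the arrival times of $a$ and the late point. Afterwards $h$ and $c$ arrive before $t$, and $t$ is the arrival time of $a$.
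\end{itemize}
The seed is determined by $a$, and in the second case there are two ways to undo the exchange. Applying~\eqref{eq:ins} to $(h,c)$ therefore bounds the left side of the claim by
\[
2\sum_{h,c\in V}\E\,\big|\{(a,t):(h,c,a)\text{ is tight at $t$, and $t$ is the arrival or closing time of }a\}\big|,
\]
where the set is computed in $\Pi+h+c$.

This set is empty unless $c\in N[h]$, $Y_{hc}=1$, and $\theta(h)\le3j$ in $\Pi$. Moreover, $a$ is reached from $c$ in fewer than $j$ steps through expandable points of $R_t(c)$. Since $|R_t(c)|\le j$, each step leads from a point to one of the first $j$ points linked to it, and that point is among the first $k$ on its neighborhood. This description does not involve $t$, and it confines $a$ to a locally computable list of at most $j^j$ points. Each $a$ allows at most two values of $t$. The claim follows from~\eqref{eq:list}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
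Apply $\pE$ to~\eqref{eq:loose}. By Claim~\ref{clm:loose} and~\eqref{eq:credit}, the seeds that are not blocked contribute at most $14L^-/\gamma$. A blocked seed has at most $j^2$ loose pairs. By Claims~\ref{clm:blocked} and~\ref{clm:thin}, these seeds contribute $O_\gamma(L^+/k)$.
\end{proof}

\section{Details of Correlated Rounding}\label{sec:corr}

We prove Lemma~\ref{lem:corr}. Fix $s$, let $B=B_s$, and assume $b=|B|>0$. Starting from $\pE_s$, to \emph{reveal} a vertex $v$ means to sample $X_v$ from the current functional and condition on its value. At any moment, let $f_u$, $f_{uv}$ and $o_u$ be the current conditional means of $X_u$, $X_uX_v$ and $O_u$. Let $\bar f$ and $\bar o$ be the averages of $f_u$ and $o_u$ over $B$. Each calculation below involves $A_s$, at most $3k+2$ variables $X_v$, and at most one variable $O_u$ at a time. These have a true joint distribution. Define
\[
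H_{uv}=\frac{\max(f_uf_v-f_{uv},0)^2}{f_uf_v},\qquad H=\sum_{u,v\in B}H_{uv},
\]
with $0/0=0$. The procedure has two stages.
\begin{enumerate}
\item Reveal $k$ independent uniform vertices of $B$. Let $S$ be the average of the revealed values, and let $\mu$ be the resulting value of $\bar f$.
\item If $\mu>0$, choose $i\in\{0,\dots,k-1\}$ uniformly and perform $i$ more steps. In each step, reveal a vertex $v$ that maximizes
\[
\delta(v)=\sum_{u\in B}\frac{\mu H_{uv}}{2(f_u+\mu)}.
\]
\end{enumerate}
The output is $\pi_u=f_u-o_u$. It lies in $[0,1]$, and it has the required mean because conditional means are martingales.

\paragraph{The size of the set.}
Let $p$ and $q$ be the averages of $\pE_sX_u$ and $\pE_s[X_uX_v]$ over $u,v\in B$. Put $e=(p-q)/k$, so that $b^2e=\pE_s\Delta_s/k$. The first sample is independent and uniform, so
\[
\E S^2=q+e,\qquad\E[\mu S]=\E[\bar fS]=q,\qquad b^2\,\E[\bar oS]=\pE_s\Omega_s .
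\]
From $\mu^2\ge2\mu S-S^2$ we get $\E\mu^2\ge q-e$. The final $\bar f$ is the conditional mean of the average of $k$ fresh samples, so $\E\bar f^2\le q+e$ by Jensen's inequality. Together with the martingale property, these facts give
\begin{equation}\label{eq:moments}
\begin{gathered}
\E\bar f^2\ge q-e,\qquad\E(\bar f-\mu)^2\le2e,\qquad\E(\bar f-S)^2\le2e,\\
\E[\mu(1-\mu)]\le p-q+e\le2ke.
\end{gathered}
\end{equation}
Since $0\le\bar o\le\bar f$, we have $\bar o(\bar f-2S)\le(\bar f-S)^2$. Consequently
\begin{equation}\label{eq:trim}
b^2\,\E[\bar o\bar f]\le2\,\pE_s\Omega_s+2b^2e.
\end{equation}

\paragraph{Negative correlations.}
We follow the potential argument of~\cite{BRS11,RT12}. Entropy would cost a factor $\log(1/\mu)$ here, so we use a potential adapted to $\mu$.

\begin{claim}\label{clm:H}
At the end of the procedure, $\E H\le32b^2e$.
\end{claim}

\begin{proof}
Condition on the first stage. If $\mu=0$ then $H=0$, so assume $\mu>0$. Let
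\[
\varphi(x)=(x+\mu)\ln(x+\mu)-x\ln x-\mu\ln\mu,\qquad\psi(x)=\varphi(x)-x\varphi(1).
\]
Then $\psi(0)=\psi(1)=0$ and $\psi''(x)=-\mu/(x(x+\mu))$, so $\psi$ is concave and nonnegative on $[0,1]$. The function $\varphi$ is increasing and $\varphi(\mu)=2\mu\ln2$. Hence the potential $\sum_u\psi(f_u)$ starts the second stage at no more than
\[
b\,\psi(\mu)\le b(1-\mu)\varphi(\mu)\le2b\mu(1-\mu).
\]

The gap $\psi(x)+\psi'(x)(x'-x)-\psi(x')$ is always nonnegative. For $x'\le x$ it is at least $\mu(x-x')^2/(2x(x+\mu))$. Revealing $v$ changes $f_u$ to $f_{uv}/f_v$ with probability $f_v$, and preserves its mean. So the expected drop in the potential is at least $\delta(v)$. Averaging over the $k$ choices of $i$, the final state satisfies $\E\max_v\delta(v)\le2b\mu(1-\mu)/k$.

As $H_{uv}$ is symmetric and $x+1/x\ge2$ for $x>0$,
\[
\sum_v(f_v+\mu)\delta(v)=\frac\mu2\sum_{u,v}H_{uv}\,\frac{f_v+\mu}{f_u+\mu}\ge\frac{\mu H}2.
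\]
If $\bar f\le2\mu$, this gives $H\le6b\max_v\delta(v)$. If $\bar f>2\mu$, then $H\le b^2\bar f^2\le4b^2(\bar f-\mu)^2$. Averaging over the first stage and using~\eqref{eq:moments} gives $\E H\le24b^2e+8b^2e$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:corr}]
If $f_uf_v>(1+1/\gamma)f_{uv}$, then $f_uf_v-f_{uv}\ge f_uf_v/(\gamma+1)$, and so $f_uf_v-f_{uv}\le(\gamma+1)H_{uv}$. In all cases, therefore, $f_uf_v\le(1+1/\gamma)f_{uv}+(\gamma+1)H_{uv}$. Claim~\ref{clm:H} yields
\begin{equation}\label{eq:neg}
\sum_{(u,v):\,uv\in E^-}\E[f_uf_v]\le(1+1/\gamma)\,\pE_sM_s^-+32(\gamma+1)b^2e.
\end{equation}
This proves the first bound, since $\pi\le f$. For the second, use $\pi_u\pi_v\ge f_uf_v-o_uf_v-f_uo_v$ and $f_u^2\le f_u$:
\[
\sum_{(u,v):\,uv\in E^+}\pi_u\pi_v\ge b^2\bar f^2-b\bar f-\sum_{(u,v):\,uv\in E^-}f_uf_v-2b^2\bar o\bar f .
\]
We have $b^2q-bp=\pE_s[M_s^++M_s^-]$. By~\eqref{eq:moments}, \eqref{eq:trim} and~\eqref{eq:neg}, the right side has expectation at least
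\[
\pE_s\big[M_s^+-M_s^-/\gamma-4\Omega_s\big]-(32\gamma+37)b^2e .
\]
Finally, $32\gamma+37\le33\gamma$.
\end{proof}

\section{Running Time}\label{sec:time}

We may assume $r\le n$, since otherwise exhaustive search takes time $n^{O(r)}$. We may also assume $\opt>0$. Then some triangle has exactly two $+$edges, and $\SA_r\ge1$.

Only the first $k$ points on each vertex affect the seeds, and only their order of arrival matters. So there are polynomially many candidates. The value of $\pE$ on a local function is computed from its decision tree in time $n^{O(r)}$. The distribution of $\pi$ has at most $n^k\cdot k\cdot2^{2k}$ outcomes, which we list.

It remains to keep the support of $z$ small. The analysis uses only pairwise independence in $T_s$. Round $\pi$ down to multiples of $1/Q$ for a prime $Q\ge n$, and use the standard pairwise independent sample space of size $Q^2$. Rounding down preserves feasibility and does not increase $L^-(z)$. It increases $L^+(z)$ by at most $n^2/Q$ per candidate. A polynomially large $Q$ makes the total increase at most $\eps\le\eps\,\SA_r$. Thus $z$ is constructed explicitly in time $n^{O(r)}$, and Theorem~\ref{thm:AK} rounds it in expected time $n^{O(r)}$. Rescaling $\eps$ gives the algorithm of Theorem~\ref{thm:main}.

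\section{Lower Bounds}\label{sec:lower}

We prove the last statement of Theorem~\ref{thm:main}. Fix $r$. Let $F$ be a $d$-regular graph on $m$ vertices whose least eigenvalue is at least $-2\sqrt d$. For infinitely many $d$, such graphs exist with arbitrarily large girth~\cite{LPS88}. The vertices of our instance are the edges of $F$, and two of them form a $+$edge when they share an endpoint. Thus $|E^+|=m\binom d2$.

\paragraph{The fractional solution.}
We use a truncated tree kernel in the style of~\cite{CMM09}. Fix a small $\beta>0$, choose $D\ge1$ with $2r(1-\beta)^D\le\beta$, and let the girth exceed $8rD+2$. For vertices $a,b$ of $F$ at distance $i$, put
\[
K_{ab}=\begin{cases}1&\text{if }i=0,\\(1-\beta)(\beta-1)^i&\text{if }1\le i\le D,\\0&\text{if }i>D.\end{cases}
\]
Take any set of at most $2r$ vertices and group them by chains of distances at most $D$. Each group lies isometrically in a tree. On a tree, the matrix $K'$ with entries $(\beta-1)^i$ is the covariance matrix of a $\pm1$ Markov chain. On each group, $K$ differs from $(1-\beta)K'+\beta\,\mathrm{Id}$ by a matrix of norm at most $2r(1-\beta)^D\le\beta$. So $K$ is positive semidefinite on the set.

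The signs of Gaussians with covariance $K$ give consistent distributions on all sets of at most $2r$ vertices. Adjacent vertices have equal signs with a probability $\xi$ that tends to $0$ with $\beta$. Put an edge with differently signed endpoints in the cluster of its positive endpoint, and make every other edge a singleton. This is an $r$-round solution. It cuts every $-$edge and keeps each $+$edge with probability at least $1/2-\xi$. Hence $\SA_r\le(1/2+\xi)|E^+|$.

\paragraph{The integral optimum.}
In any cluster, consider a largest star. Since $F$ has no triangles, every other edge of the cluster meets at most one edge of this star, and none if the star is a single edge. Splitting off the star therefore does not increase the cost. So some optimal clustering assigns each edge of $F$ to an endpoint, with one cluster for each vertex of $F$.

Let $c_1\ge\dots\ge c_m$ be the cluster sizes. By the eigenvalue bound, any $i$ vertices span at least $di^2/(2m)-i\sqrt d$ edges. Counting the edges that touch them gives
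\[
\sum_{l\le i}c_l\le di-\frac{di^2}{2m}+i\sqrt d=\sum_{l\le i}\Big(d\Big(1-\frac{l-1/2}{m}\Big)+\sqrt d\Big).
\]
By weak majorization, $\sum_lc_l^2\le m(d^2/3+O(d^{3/2}))$. At most $\sum_lc_l^2/2$ of the $+$edges are uncut, so $\opt\ge(2/3-O(d^{-1/2}))|E^+|$. Letting $d\to\infty$ and $\beta\to0$ shows that the gap is at least $4/3$. This completes the proof of Theorem~\ref{thm:main}.

\begin{remark}\label{rem:rate}
The rate in Theorem~\ref{thm:transfer} is optimal. Let the $+$edges form $K_{m,m}$. Given at most $r$ vertices, color those on each side with distinct random colors from $\{1,\dots,r\}$, independently for the two sides, and cluster by color. This is an $r$-round solution with $L^-=0$ and $L^+=(1-1/r)m^2$. On the other hand, in any set $S$ the $+$edges outnumber the $-$edges by at most $|S|/2$. So every solution of the cluster LP costs at least $m^2-m$.
\end{remark}

This example does not show that the gap exceeds $4/3$. Whether some fixed level has gap exactly $4/3$ remains open.

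\end{document}
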